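# Geodesic Mixed Effects Models with an Unknown Metric: Identification and Minimax Estimation from Two Visits per Subject

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geodesic mixed effects models describe longitudinal random objects as perturbed observations of subject-specific geodesics. Their conclusions depend on a metric that the analyst selects in advance. We show that the data can determine this metric from two visits per subject, even though any two objects are joined by a geodesic of every candidate metric. The reason is an inequality: the mean squared within-subject distance, weighted by the global Fréchet regression weights of the visit times, is nonnegative, and it vanishes exactly when the trajectories are geodesics. For locally compact Hadamard spaces with extendable geodesics, we prove that the metric is identified up to scale if and only if the space is not a product. With a third visit, identification up to isometry persists under injective perturbations of any size. On a closed manifold of dimension $k$, for metrics of large Sobolev smoothness $\beta$ and small errors, minimizing the empirical criterion recovers the squared distance function at the rate $n^{-(\beta+1)/(2\beta+2+k)}$. This rate is minimax for scheduled visits.

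KEY WORDS: Random effects; Random objects; Metric selection; Fréchet regression; Affine rigidity; X-ray transform; Minimax rate.

## 1. Introduction

Many studies now record responses that lie in a metric space, such as covariance matrices (Dryden et al., 2009), phylogenetic trees (Billera et al., 2001), directions and distributions. Means and regression functions for these random objects are defined by minimizing expected squared distances (Petersen and Müller, 2019). Most object spaces carry several plausible metrics, and the choice among them changes the target of inference.

In longitudinal studies each subject contributes only a few objects. Bhattacharjee and Müller (2025) extended the linear mixed model to such data by replacing random lines with random geodesics, and derived convergence rates under small errors. Their metric is fixed beforehand, as it is in later work on random effects (Matabuena and Cámara, 2026) and on minimax rates for manifold-valued functional data (Chang and Hu, 2026). Yet a trajectory is a geodesic only relative to a metric. For scalar responses, choosing the metric means choosing the transformation $\Phi$ in

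$$\Phi(X_i(t))=a_i+b_it,\tag{1}$$

and such transformations have been estimated from data since Box and Cox (1964). We study the corresponding problem for random objects, where the unknown is the whole geometry.

Petersen and Müller (2016) select a metric for covariance objects within a parametric family. Algorithms that fit Riemannian metrics to longitudinal data or evolving populations appear in Louis et al. (2019), Gruffaz et al. (2021) and Scarvelis and Solomon (2023); see Gruffaz and Sassen (2025) for a review. Recovery guarantees exist when one observes noisy distances (Fefferman et al., 2020) or comparisons of distances (Le Gouic, 2015). In our setting no distances are observed. We know of no earlier nonparametric identification result or convergence rate for it.

A single pair of visits is consistent with every metric. The key observation is that the failure of a path to be a geodesic at three times is a nonnegative sum of three terms, each involving only two of the times. Its mean can therefore be assembled from different subjects, and a zero mean forces almost every subject's sum to vanish. Averaging over the unobserved third time produces the weights of global Fréchet regression.

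Section 2 introduces the model. Section 3 gives the identification results, two estimators and the minimax rate, and Section 4 discusses their scope. Proofs are in the Supplement.

## 2. Preliminaries and Model

### 2.1 Preliminaries on metric spaces

Let $\mathcal M$ be a known Polish space whose topology is induced by an unknown geodesic metric $d$. A geodesic is a path $\gamma:[0,1]\to\mathcal M$ with

$$d(\gamma(s),\gamma(t))=|s-t|\,d(\gamma(0),\gamma(1))\quad\text{for all }s,t.\tag{2}$$

A continuous pseudometric $\rho$ is *compatible* with $d$ if every $d$-geodesic also satisfies (2) with $\rho$ in place of $d$. The space is *rigid* if every compatible $\rho$ is a constant multiple of $d$. It is a *product* if it is isometric to $\mathcal M_1\times\mathcal M_2$ with $d^2=d_1^2+d_2^2$, where neither factor is a point.

*Example 1: Transformation metrics.* Let $d(x,y)=\|\Phi(x)-\Phi(y)\|$, where $\Phi$ maps onto a convex subset of a Hilbert space. This covers the Wasserstein metric for univariate distributions and the power and log-Euclidean metrics for covariance matrices. Two such metrics are compatible exactly when their transformations differ by an affine map.

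*Example 2: Riemannian manifolds.* A complete connected smooth manifold is rigid if its universal cover is neither a product nor a symmetric space of rank at least two (Lytchak, 2012; see also Ohta, 2003). Spheres are an example.

*Example 3: Hadamard spaces.* These are the complete CAT(0) spaces (Bridson and Haefliger, 1999). Such a space is *geodesically complete* if every nonconstant geodesic extends to a geodesic line.

*Example 4: Phylogenetic trees.* The space $\mathcal T_m$ of Billera et al. (2001), here for unrooted trees with $m\ge5$ leaves, is a locally compact, geodesically complete Hadamard space.

### 2.2 Preliminaries on noisy trajectories

Subject $i$ has a latent trajectory $X_i$. We observe times $T_{ij}\in[0,1]$ and objects

$$Y_{ij}=\mathcal P_{ij}(X_i(T_{ij})),\qquad i=1,\dots,n,\quad j=1,2.\tag{3}$$

As in Bhattacharjee and Müller (2025), the random perturbation maps are centered:

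$$x\in\operatorname*{argmin}_{y\in\mathcal M}\mathbb E\,d^2(\mathcal P(x),y)\quad\text{for all }x\in\mathcal M.\tag{4}$$

We omit the index $i$ for a generic subject.

### 2.3 Random effects model with unknown metric

The trajectory $X$ is a random $d$-geodesic. The metric, the law of $X$, the law of $\mathcal P$ and the design are all unknown. We use the following assumptions.

**(A1)** Subjects are i.i.d. Within a subject, the trajectory, the times and the perturbation maps are mutually independent. The maps share one law, and the times share a law $\tau$.

**(A2)** The support of $\tau$ contains $0$, $1$ and a point between them.

**(A3)** $\mathbb E\,d^2(X(0),X(1))<\infty$, and every geodesic lies in the support of the law of $X$ in $C([0,1],\mathcal M)$.

**(A4)** $\mathbb E\,d^2(Y_1,X(T_1))\le\alpha_n^2$, where $\alpha_n\to0$.

Assumption (A2) covers continuous designs as well as studies with only three scheduled times. Assumption (A3) says that the population explores the whole geometry. Assumption (A4) is a small errors condition of the kind used when the metric is known.

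## 3. Estimation and theory

Let $\mu_T$ and $\sigma_T^2$ be the mean and variance of $\tau$, and put

$$W(s,t)=\sigma_T^2+(s-\mu_T)(t-\mu_T).$$

This is $\sigma_T^2$ times the global Fréchet regression weight, and it takes both signs. Define the *geodesic defect* of a pseudometric by

$$\mathcal D(\rho)=\mathbb E\big[W(T_1,T_2)\,\rho^2(X(T_1),X(T_2))\big].\tag{5}$$

**Theorem 1.** *Let $X$ be any random continuous path independent of the times. Let $\rho$ be a continuous pseudometric with $\mathbb E\rho^2(X(T_1),X(T_2))<\infty$. Then $\mathcal D(\rho)\ge0$, with equality if $X$ is almost surely a $\rho$-geodesic. In the geodesic model, under (A1)–(A3), $\mathcal D(\rho)=0$ if and only if $\rho$ is compatible with $d$.*

Suppose that a second model, with metric $d'$ and square-integrable trajectory length, gives the same law for two error-free visits. The defect depends only on that law, so $\mathcal D(d')=0$. Hence **two visits identify the metric of every rigid space up to scale**. In Example 1 they identify $\Phi$ up to an affine map.

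One visit is not enough. If $X$ has a rotation-invariant law on a sphere and $\phi$ is a volume-preserving diffeomorphism, then $X(t)$ and $\phi(X(t))$ are both uniform for all $t$. The third support point in (A2) is also needed, because a pair $(X(0),X(1))$ can be joined by a geodesic of any metric.

The next result determines when the metric is identified under nonpositive curvature.

**Theorem 2.** *(a) Let $(\mathcal M,d)$ be a locally compact, geodesically complete Hadamard space. Every compatible CAT(0) metric is a multiple of $d$ if and only if $(\mathcal M,d)$ is not a product.*

*(b) The tree space $\mathcal T_m$ is rigid.*

Bennett, Mooney and Spatzier (2016) proved (a) for spaces that admit a properly discontinuous, cocompact group of isometries. Theorem 2 requires no symmetry.

We next allow errors that are neither small nor centered. Write $K_x$ for the law of $\mathcal P(x)$.

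**(K1)** The map $\pi\mapsto\int K_x\,\pi(dx)$ is injective on finite signed measures. The map $x\mapsto K_x$ is a homeomorphism onto a weakly closed set of probability measures.

This holds for heat kernels of any variance on closed manifolds. On a compact space, the second requirement follows from the first and continuity of $x\mapsto K_x$.

**Theorem 3.** *Let two models, with metrics $d,d'$ and kernels $K,K'$, satisfy (A1)–(A3) and (K1), but not necessarily (4). Suppose that they give the same law for three visits. Then there is a homeomorphism $\phi$ of $\mathcal M$ such that $K'_{\phi(x)}=K_x$ and $d'(\phi(\cdot),\phi(\cdot))$ is compatible with $d$. In particular, a rigid space is identified up to isometry and scale.*

For estimation, let $\hat W$ use the mean and variance of the $2n$ observed times, and set

$$\mathcal D_n(\rho)=\frac1n\sum_{i=1}^n\hat W(T_{i1},T_{i2})\,\rho^2(Y_{i1},Y_{i2}).\tag{6}$$

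Choose a continuous metric $d_0$ and two distinct objects $x_0,y_0$. Let $\mathcal R$ contain all pseudometrics $\rho\le d_0$ with $\rho(x_0,y_0)=1$, and let $\hat\rho$ minimize $\mathcal D_n$ over $\mathcal R$.

This is a finite-dimensional convex program. The objective is linear in $\rho^2$, and squared pseudometrics form a convex cone. A solution on the data points together with $x_0,y_0$ extends to $\mathcal M$ by taking shortest chains of $\rho$-steps and $d_0$-steps.

**Theorem 4.** *Assume (A1)–(A3), and let $d\in\mathcal R$ be rigid. If $\mathbb E\,d_0^2(X(T_1),X(T_2))<\infty$ and $\mathbb E\,d_0^2(Y_1,X(T_1))\to0$, then $\hat\rho\to d$ in probability, uniformly on compact sets.*

To obtain rates, let $\mathcal M$ be a closed connected manifold of dimension $k\ge2$. Let $d=d_g$, where the Riemannian metric $g$ belongs to a class $\mathcal G$ bounded in the Sobolev space $H^\beta$. Define

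$$\hat g\in\operatorname*{argmin}_{g'\in\mathcal G}\mathcal D_n(d_{g'}),\qquad \varepsilon_n=n^{-\frac{\beta+1}{2\beta+2+k}}+\alpha_n^{3/2}.$$

**Theorem 5.** *There is $\beta_0$, depending only on $k$, such that the following holds for all integers $\beta\ge\beta_0$. Fix a design satisfying (A2).*

*(a) Uniformly over models satisfying (4), (A1), (A4), and (R1)–(R2) in the Appendix,*

$$\|d_{\hat g}^2-d_g^2\|_{L^2(\mathcal M\times\mathcal M)}=O_P(\varepsilon_n),\qquad \|\hat g-g\|_{L^2(\mathcal M)}=O_P\big(\varepsilon_n^{\beta/(\beta+1)}\big).$$

*(b) Suppose also that (R3) holds and $\tau$ has finite support. There is $c>0$ such that, for large $n$ and all estimators $\tilde u$ and $\tilde g$,*

$$\sup P\Big(\|\tilde u-d_g^2\|_{L^2}\ge c\,n^{-\frac{\beta+1}{2\beta+2+k}}\Big)\ge c,\qquad \sup P\Big(\|\tilde g-g\|_{L^2}\ge c\,n^{-\frac{\beta}{2\beta+2+k}}\Big)\ge c.$$

*The suprema are over the error-free models in (a).*

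For scheduled visits and $\alpha_n\le n^{-1/3}$, the estimator is thus minimax for both losses, with no logarithmic factor. Although $d_g^2$ is a function of $2k$ variables, its rate is that of a function of $k$ variables with $\beta+1$ derivatives. The law of the random effects is never estimated and need not be smooth.

## 4. Concluding remarks

The geodesic model carries enough information to select its own metric. Fréchet regression is unchanged when the metric is rescaled, so in rigid spaces error-free visits also identify the fixed effects without a prior choice of metric. In the other direction, a positive defect refutes the geodesic assumption for a proposed metric.

Three limitations remain. For errors of fixed size we prove identification but no rate. The lower bound covers finitely supported designs only. Its alternatives assign different distances to given objects but are mutually isometric, so the isometry class alone might be estimable at a faster rate.

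## A. Technical assumptions on the Riemannian model

Sobolev norms $\|\cdot\|_s$ and $C^j$ norms refer to a fixed smooth metric $g_0$.

**(R1)** The class $\mathcal G$ is closed under uniform convergence. For some $B$, each $g\in\mathcal G$ has unit volume and satisfies $g\ge B^{-1}g_0$ and $\|g\|_\beta\le B$. The only $g$-parallel symmetric 2-tensors are the multiples of $g$.

For large $\beta$, such a class is compact in $C^4$, and its injectivity radii have a positive infimum $\iota$.

**(R2)** The length of $X$ is at most a constant $L<\iota$. For constants $c_0,\ell>0$, the law of $\dot X(0)\in T\mathcal M$ dominates $c_0$ times the Liouville measure of $g$ on $\{|v|_g\le\ell\}$.

**(R3)** The class $\mathcal G$ contains all smooth unit-volume metrics in an $H^\beta$-neighborhood of a smooth $g_*\in\mathcal G$. Also $\ell<L$, and $c_0$ is sufficiently small given $g_*,\ell,L$.

The volume condition fixes the scale, and the condition on parallel tensors excludes local products. The latter is an open condition, so the unit-volume metrics in a small closed $H^\beta$-ball around a round sphere satisfy (R1).

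# Supplementary Materials

## S.1. Proofs of Theorems 1–4

### Proof of Theorem 1

Passing from an equality in the mean to almost sure geodesics is familiar in optimal transport (Lisini, 2007). We use the following version. For a path $\gamma$ write $\rho_{st}=\rho(\gamma(s),\gamma(t))$, and define the symmetric function

$$\Delta(r,s,t)=(t-r)(t-s)\rho_{rs}^2+(r-s)(r-t)\rho_{st}^2+(s-r)(s-t)\rho_{rt}^2.$$

For $r\le s\le t$, expanding the squares gives

$$\Delta=\{(t-s)\rho_{rs}-(s-r)\rho_{st}\}^2+(s-r)(t-s)\{(\rho_{rs}+\rho_{st})^2-\rho_{rt}^2\}.\tag{S1}$$

Thus $\Delta\ge0$, and $\Delta=0$ for $\rho$-geodesics. For an independent third time $T_3\sim\tau$ we have $\mathbb E(T_3-s)(T_3-t)=W(s,t)$. Taking $\gamma=X$ yields

$$\mathbb E\Delta(T_1,T_2,T_3)=3\mathcal D(\rho).$$

It remains to show that $\mathcal D(\rho)=0$ implies compatibility. In that case the continuous nonnegative function $\Delta$ vanishes on the support of $(X,T_1,T_2,T_3)$. Fix $a\in(0,1)$ in the support of $\tau$. By (A3) and (S1), every geodesic satisfies $\rho_{0a}=a\rho_{01}$ and $\rho_{a1}=(1-a)\rho_{01}$.

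Apply this repeatedly to subsegments. We obtain partitions of $[0,1]$ with mesh tending to zero whose consecutive points satisfy $\rho_{st}=|s-t|\rho_{01}$. For any two partition points $s<t$, the triangle inequality gives $\rho_{st}\le(t-s)\rho_{01}$. Since $\rho_{01}\le\rho_{0s}+\rho_{st}+\rho_{t1}$, equality holds. Continuity completes the proof. ∎

### Proof of Theorem 2

We write BH for Bridson and Haefliger (1999). Steps 1 and 3 adapt arguments of Bennett et al. (2016). Step 2 replaces their use of a group action. It subtracts squared metrics, as Lytchak and Schroeder (2007) did for affine functions.

*Step 1: Speeds.* Let $\rho$ be any compatible pseudometric. Each nonconstant segment, ray or line has a *speed*, the constant ratio $\rho/d$ along it.

Take a ray $c$ and a point $y$. The segments from $y$ to $c(j)$ converge to the ray from $y$ asymptotic to $c$ (BH, II.8.2). By the triangle inequalities for $d$ and $\rho$, their speeds converge to the speed of $c$. As $\rho$ is continuous, asymptotic rays have equal speeds.

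Every segment extends to a ray, so every speed occurs among the rays from any given point. Unit spheres are compact. Hence there is a maximal speed $\Lambda$, and a ray of speed $\Lambda$ starts at every point.

*Step 2: If $\rho$ is a CAT(0) metric, then $q=(\Lambda^2d^2-\rho^2)^{1/2}$ is a compatible pseudometric.* Only the triangle inequality needs proof. Let $\gamma,\sigma$ be geodesics with a common starting point, and write $|\gamma|_d=d(\gamma(0),\gamma(1))$. In a CAT(0) space the limit

$$\langle\gamma,\sigma\rangle_d=\lim_{s,t\downarrow0}\frac{s^2|\gamma|_d^2+t^2|\sigma|_d^2-d^2(\gamma(s),\sigma(t))}{2st}$$

exists, and $t\mapsto d^2(\gamma(1),\sigma(t))$ has right derivative $-2\langle\gamma,\sigma\rangle_d$ at zero (BH, II.3.1 and II.3.6).

Both statements also hold for $\rho$. They are linear in the squared metric, so they hold for $q$. Since $q^2\ge0$, taking the limit with $s/t$ fixed and optimizing over this ratio gives $\langle\gamma,\sigma\rangle_q\le|\gamma|_q|\sigma|_q$.

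Now fix $x$ and a geodesic $\sigma$, and apply this bound at each point of $\sigma$. The function $\psi(t)=q^2(x,\sigma(t))$ has right derivative at least $-2\psi(t)^{1/2}|\sigma|_q$. So $(\psi+\epsilon)^{1/2}$ has right derivative at least $-|\sigma|_q$. Letting $\epsilon\downarrow0$ gives $q(x,\sigma(0))\le q(x,\sigma(1))+|\sigma|_q$, as required.

*Step 3: Splitting.* Suppose that $\rho\ne\Lambda d$. The relation $q=0$ then has at least two equivalence classes. Each class is closed and convex, has more than one point, and contains every line that meets it twice.

Let $F,F'$ be classes. A ray in $F$ has speed $\Lambda$, so it is asymptotic to a ray in $F'$. The convex function $d(\cdot,F')$ is therefore bounded on each line in $F$, and hence constant on $F$. The same holds with $F$ and $F'$ exchanged. By the sandwich lemma (BH, II.2.12), the convex hull of two such sets is isometric to $F\times[0,d(F,F')]$. In particular, the nearest-point projection $p_F$ maps $F'$ isometrically onto $F$, and

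$$d^2(x,y)=d^2(x,p_Fy)+d^2(F,F'),\qquad x\in F,\ y\in F'.\tag{S2}$$

Let $b$ be the Busemann function of a ray of speed $\Lambda$. Up to a constant, it is also the Busemann function of a ray in any given class $F$. So (S2) gives $b\circ p_F=b$. These functions separate points within a class, because any two such points lie on a line of speed $\Lambda$. It follows that $p_F\circ p_{F'}=p_F$.

Fix a class $F_0$. Then (S2) becomes

$$d^2(x,y)=d^2(p_{F_0}x,p_{F_0}y)+d^2(F,F').$$

Thus $\mathcal M$ is the product of $F_0$ and the space of classes. Conversely, on a product the metric $(d_1^2+2d_2^2)^{1/2}$ is CAT(0) and compatible. This proves (a).

*Step 4: Trees.* Fix a binary topology with closed orthant $O$. Color the leaves with two colors so that each pair of sibling leaves receives both colors. This defines a split $e$. Each side of each interior edge contains a pair of siblings, so $e$ is incompatible with every split of $O$.

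A path from $x\in O$ to the tree whose only interior edge is $e$, of length $t$, passes through a tree $z$ that contains neither $e$ nor any split of $O$. Its length is at least

$$(|x|^2+|z|^2)^{1/2}+(|z|^2+t^2)^{1/2}\ge|x|+t.$$

Hence each ray from the origin in $O$ forms a line with the ray of $e$, and all such rays have the same speed. Orthants that share a facet share a ray, and any two binary topologies are connected through shared facets. So all rays from the origin have the same speed, and Step 1 gives (b). ∎

### Proof of Theorem 3

The first part is a version of the three-measurement argument of Hu and Schennach (2008). Conditional laws of the responses are weakly continuous in the times. They therefore agree in the two models at all times in the support of $\tau$, including $(0,0,0)$.

Let $\pi,\pi'$ be the laws of $X(0),X'(0)$, and put $Kf(x)=\int f\,dK_x$. For bounded continuous $f_1,f_2,f_3$,

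$$\int Kf_1\,Kf_2\,Kf_3\,d\pi=\int K'f_1\,K'f_2\,K'f_3\,d\pi'.$$

By injectivity, the functions $Kf$ are dense in $L^2(\pi)$, and the $K'f$ are dense in $L^2(\pi')$. Taking $f_3=1$ shows that $Kf\mapsto K'f$ extends to a unitary map $U$ with $U1=1$. The full identity then gives $U(Kf\cdot\psi)=K'f\cdot U\psi$, first for $\psi=Kf_2$ and then for all $\psi\in L^2(\pi)$.

By induction, all joint moments of the bounded variables $Kf(X(0))$ equal those of the $K'f(X'(0))$. So the random measures $K_{X(0)}$ and $K'_{X'(0)}$ have the same law. By (A3) and (K1), its support is $\{K_x:x\in\mathcal M\}=\{K'_x:x\in\mathcal M\}$. This defines the homeomorphism $\phi$.

Applying injectivity in each coordinate, $(\phi(X(s)),\phi(X(t)))$ has the law of $(X'(s),X'(t))$ for $s,t$ in the support of $\tau$. Hence $d'(\phi(\cdot),\phi(\cdot))$ has zero defect, and Theorem 1 applies. ∎

### Proof of Theorem 4

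By the Arzelà–Ascoli theorem, $\mathcal R$ is compact and metrizable under uniform convergence on compact sets. The defect is continuous on $\mathcal R$ by dominated convergence. By Theorem 1 and rigidity, its unique minimizer is $d$.

The functions $W\rho^2(X(T_1),X(T_2))$ are continuous in $\rho$ and have an integrable envelope, so they obey a uniform law of large numbers. Put $e=\sum_jd_0(Y_j,X(T_j))$. Replacing $X(T_j)$ by $Y_j$ changes $\rho^2$ by at most $e\{2d_0(X(T_1),X(T_2))+e\}$, whose mean tends to zero. Also $\|\hat W-W\|_\infty\to0$ in probability. Thus $\sup_{\mathcal R}|\mathcal D_n-\mathcal D|\to0$ in probability, and the minimizers converge. ∎

## S.2. Stability of the geodesic defect

Constants $c,C$ are uniform over the models in Theorem 5(a). We take $\beta_0\ge4k+19$ and enlarge it once, in Lemma S2. Decreasing $\ell$ weakens (R2). In S.2 and S.3 we may therefore take $\ell$ small and assume (R2) with $2\ell$ in place of $\ell$.

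*Linearization.* For a symmetric 2-tensor $h$, let $S_h$ be the derivative of the Levi-Civita connection at $g$ in the direction $h$:

$$2g(S_h(v,w),z)=(\nabla_vh)(w,z)+(\nabla_wh)(v,z)-(\nabla_zh)(v,w).$$

Along a $g$-geodesic $\gamma$, write $RV=R(V,\dot\gamma)\dot\gamma$ and consider

$$V''+RV=-S_h(\dot\gamma,\dot\gamma).\tag{S3}$$

Let $A_ah=V(a)$ for the solution with $V(0)=V(1)=0$, and let $Ih=\int_0^1h(\dot\gamma,\dot\gamma)\,dt$. With the endpoints held fixed, these are the derivatives in the direction $h$ of the point $\gamma(a)$ and of the squared length. We write $\|A_ah\|$ for the $L^2$ norm under Liouville measure on $\{|\dot\gamma(0)|\le\ell\}$.

For $g,g+h\in\mathcal G$ put $u_h=d_{g+h}^2-d_g^2$. Let $\gamma^h$ be the $(g+h)$-geodesic with the endpoints of $\gamma$, and fix $L'\in(L,\iota)$. The exponential map is jointly $C^3$ in the metric, taken in $C^4$, and the tangent vector. By the implicit function theorem and compactness of $\mathcal G$, for small $\|h\|_{C^4}$ we have, on $\{d_g\le L'\}$,

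$$\|u_h\|_{C^2}\le C\|h\|_{C^4},\qquad |u_h-Ih|+|\log_{\gamma(a)}\gamma^h(a)-A_ah|\le C\|h\|_{C^4}^2.\tag{S4}$$

The curve supplied by the implicit function theorem is minimizing because its length is less than $\iota$.

*Decomposition.* We use a variant of the Berger–Ebin (1969) decomposition adapted to finite smoothness. Let $D_g$ be the symmetrized covariant derivative of 1-forms, and put $D=D_{g_0}$. Then $D_g=D-\Gamma$, where $\Gamma$ has order zero and coefficients bounded in $H^{\beta-1}$. The fixed operator $Q=(1+D^*D)^{-1}D^*$ has order $-1$. Set

$$\omega_1=Qh,\qquad\omega_2=Q\Gamma\omega_1,\qquad\omega=\omega_1+\omega_2,\qquad f=h-D_g\omega.$$

Substitution gives $D^*f=\omega+D^*\Gamma\omega_2$. Consequently

$$\|\omega_1\|_0+\|\omega_2\|_1+\|D^*f\|_0+\|f\|_{-1}\le C\|h\|_{-1},\tag{S5}$$

$$\|\omega_1\|_{\beta+1}+\|\omega_2\|_\beta+\|f\|_{\beta-1}\le C\|h\|_\beta.\tag{S6}$$

Define the Hilbertian norm $\|h\|_*^2=\|h\|_{-1}^2+\|f\|_{1/2}^2$. We show that the defect controls it. The extra half derivative on $f$ is what yields the exact rate.

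Fix a compact interval $J\subset(0,1)$ whose interior meets the support of $\tau$.

**Lemma S1.** *For $0\le r<t\le1$ put*

$$\mathcal E_aV(r,t)=V((1-a)r+at)-(1-a)V(r)-aV(t).$$

*If $a\in J$ and $V\in L^2(0,1)$ is orthogonal to the affine functions, then $\|V\|_{L^2}\le C\|\mathcal E_aV\|$, where the last norm is that of $L^2((t-r)^{k-1}dr\,dt)$.*

*Proof.* For $r\le2/3$, average the definition over $t$ against a smooth density supported in $(3/4,1)$, and solve for $V(r)$. This writes $V$ on $[0,2/3]$ as a sum of two functions. One has $L^2$ norm at most $C\|\mathcal E_aV\|$, and the other has $C^1$ norm at most $C\|V\|_{L^2}$. Averaging over $r\in(0,1/4)$ does the same on $[1/3,1]$.

If the lemma fails, there are unit vectors $V_j$ orthogonal to the affine functions, and $a_j\to a$, with $\mathcal E_{a_j}V_j\to0$. By the decomposition, a subsequence converges in $L^2$ to a continuous unit vector $V$ with $\mathcal E_aV=0$. Repeated subdivision shows that $V$ is affine, a contradiction. ∎

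**Lemma S2.** *For $g\in\mathcal G$, $a\in J$ and $h\in H^\beta$,*

$$\|h\|_*\le C\Big(\|A_ah\|+\Big|\int\operatorname{tr}_gh\;d\mathrm{vol}_g\Big|\Big).$$

*Proof. Step 1: Control along geodesics.* For $\theta$ in the unit tangent bundle $S\mathcal M$, let $\gamma_\theta:[0,\ell]\to\mathcal M$ be the unit-speed geodesic with initial velocity $\theta$. Put

$$m(\theta)^2=\iint_{0\le r<t\le\ell}\big|A_ah(\gamma_\theta|_{[r,t]})\big|^2(t-r)^{k-1}\,dr\,dt,$$

where subsegments are reparametrized on $[0,1]$. Liouville measure is invariant under the geodesic flow, so polar coordinates give $\|m\|_{L^2(S\mathcal M)}\le C\|A_ah\|$.

Work in a parallel frame. On any subinterval, a Jacobi field differs from the affine interpolant of its end values by $O(\ell^2)$ times those values. For small $\ell$ we can therefore choose a solution $V$ of (S3) on $[0,\ell]$ that is orthogonal to the affine functions. Subtracting the Jacobi field that agrees with $V$ at $r$ and $t$ gives

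$$A_ah(\gamma_\theta|_{[r,t]})=\mathcal E_aV(r,t)+O(\ell^2)(|V(r)|+|V(t)|).$$

Rescale to $[0,1]$, apply Lemma S1 and absorb the error term. This yields $\|V\|_{L^2}\le Cm(\theta)$. For every $H^2$ vector field $\psi$ along $\gamma_\theta$ with compact support in $(0,\ell)$, integration by parts now gives

$$\Big|\int g(S_h(\dot\gamma,\dot\gamma),\psi)\,ds\Big|=\Big|\int g(V,\psi''+R\psi)\,ds\Big|\le Cm(\theta)\|\psi\|_{H^2(0,\ell)}.\tag{S7}$$

*Step 2: The norm $\|h\|_{-1}$.* Fix $\chi\in C_c^\infty(0,\ell)$ with integral one. For a symmetric vector-valued 2-tensor $\Psi$, apply (S7) with $\psi=\chi\Psi(\dot\gamma,\dot\gamma)$ and integrate over $\theta$. Flow invariance and the Cauchy–Schwarz inequality give

$$\Big|\int_{S\mathcal M}g(S_h(\theta,\theta),\Psi(\theta,\theta))\,d\theta\Big|\le C\|A_ah\|\,\|\Psi\|_2.$$

Integration over each unit sphere defines a positive definite inner product on such tensors. By duality, $\|S_h\|_{-2}\le C\|A_ah\|$. Since

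$$(\nabla_vh)(w,z)=g(S_h(v,w),z)+g(S_h(v,z),w),$$

the same bound holds for $\|\nabla h\|_{-2}$. It remains to show that

$$\|h\|_{-1}\le C\Big(\|\nabla h\|_{-2}+\Big|\int\operatorname{tr}_gh\;d\mathrm{vol}_g\Big|\Big).\tag{S8}$$

Ellipticity of the gradient gives $\|h\|_{-1}\le C(\|\nabla h\|_{-2}+\|h\|_{-2})$. Suppose that (S8) fails along a sequence $g_j,h_j$ with $\|h_j\|_{-1}=1$. Along a subsequence, $g_j\to g\in\mathcal G$ in $C^4$ and $h_j\to h\ne0$ in $H^{-2}$. The limit satisfies $\nabla h=0$, so it is $C^1$ by elliptic regularity. By (R1) it is a multiple of $g$. Its trace integrates to zero, a contradiction.

*Step 3: The norm $\|f\|_{1/2}$.* We use the ellipticity method of Stefanov and Uhlmann (2004). With $P_s$ denoting parallel transport along $\gamma_\theta$, put

$$\mathcal BS(\theta)=\int\chi(s)\,P_s^{-1}S(\dot\gamma_\theta(s),\dot\gamma_\theta(s))\,ds.$$

By (S7), $\|\mathcal BS_h\|_{L^2}\le C\|A_ah\|$. If $v$ is the vector field dual to $\omega$, then $S_{D_g\omega}(\dot\gamma,\dot\gamma)=\frac12(v''+Rv)$. Integration by parts gives $\|\mathcal BS_{D_g\omega}\|_{L^2}\le C\|\omega\|_0$. By (S5),

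$$\|\mathcal BS_f\|_{L^2}\le C(\|A_ah\|+\|h\|_{-1}).\tag{S9}$$

Suppose first that $g$ is smooth. We use the following fact (Frigyik et al., 2008, Section 4). For smooth $G$, the operator

$$\varphi\mapsto\int_{S^{k-1}}\int_{\mathbb R}G(x,s,\theta)\varphi(x+s\theta)\,ds\,d\theta$$

is a classical pseudodifferential operator of order $-1$. Its principal symbol is $2\pi|\xi|^{-1}\int_{\theta\perp\xi}G(x,0,\theta)\,d\theta$.

Let $\bar\chi(s)=\int\chi(t)\chi(t+s)\,dt$, so that $\bar\chi(0)>0$. By flow invariance,

$$\|\mathcal BS\|_{L^2}^2=\int_{S\mathcal M}\int\bar\chi(s)\,g\big(S(\theta,\theta),P_s^{-1}S(\dot\gamma_\theta(s),\dot\gamma_\theta(s))\big)\,ds\,d\theta.$$

As $\ell$ is small, $\mathcal B^*\mathcal B$ has the above form in local polar coordinates. For $\xi(\theta)=0$, the principal symbol of $f\mapsto S_f(\theta,\theta)$ is $-\frac i2f(\theta,\theta)\xi^\sharp$. Hence $\|\mathcal BS_f\|_{L^2}^2+\|D^*f\|_{-1/2}^2$ is the quadratic form of an operator of order one, with principal symbol comparable to

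$$|\xi|\int_{\xi(\theta)=0}|f(\theta,\theta)|^2d\theta+|\xi|^{-1}|f(g_0^{-1}\xi,\cdot)|^2.$$

If the first term vanishes, then $f=\operatorname{sym}(\xi\otimes\zeta)$ for a covector $\zeta$. If the second also vanishes, then $f$ is $g_0$-orthogonal to all such tensors, so $f=0$. The symbol is thus positive definite. Gårding's inequality and interpolation give

$$\|f\|_{1/2}\le C\big(\|\mathcal BS_f\|_{L^2}+\|D^*f\|_{-1/2}+\|f\|_{-1}\big)\tag{S10}$$

for every symmetric tensor $f\in H^1$.

The constant depends on the ellipticity bound and on finitely many symbol seminorms, whose number depends only on $k$. It is therefore controlled by $B$, $\ell$ and $\|g\|_{C^N}$ for some $N=N(k)$. Take $\beta_0>N+k/2$. Smoothing $g$ with $f$ held fixed then extends (S10) to all $g\in\mathcal G$, with a uniform constant.

Combining (S5), (S9), (S10) and Step 2 proves the lemma. ∎

**Lemma S3.** *There is $\delta_0\in(0,1)$ such that, if $g+h\in\mathcal G$ and $\mathcal D(d_{g+h})\le\delta^2\le\delta_0^2$, then (S4) applies and*

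$$\|h\|_*\le C\delta,\qquad\|h\|_{C^4}\le C\delta^{3/4}.$$

*Proof.* With positive probability, three ordered design times satisfy $t-r\ge1/2$ and $a=(s-r)/(t-r)\in J$. For $\rho=d_{g+h}$,

$$\Delta=(t-r)^2\{(1-a)\rho_{rs}^2+a\rho_{st}^2-a(1-a)\rho_{rt}^2\}.$$

Let $\gamma$ be $X|_{[r,t]}$ reparametrized on $[0,1]$, and suppose that its length is at most $\ell$. As a function of the middle point, the expression in braces attains its minimum zero at $\gamma^h(a)$. It is uniformly strongly convex on small balls, so it is at least $c\,d_g^2(\gamma(a),\gamma^h(a))$.

By (R2) and flow invariance, the law of $\dot\gamma(0)=(t-r)\dot X(r)$ dominates $c_0$ times Liouville measure on $\{|v|\le\ell\}$. Hence, for some $a\in J$,

$$\mathcal D(d_{g+h})\ge c\int_{|v|\le\ell}d_g^2(\gamma_v(a),\gamma_v^h(a))\,dv.\tag{S11}$$

We claim that $\|h\|_{C^4}\to0$ uniformly as the defect tends to zero. Otherwise, compactness and (S11) give distinct $g,g'\in\mathcal G$ whose short geodesics with common endpoints agree at some fixed time $a$. By subdivision these geodesics coincide, so the two Levi-Civita connections agree. Then $g'$ is $g$-parallel, and (R1) forces $g'=g$, a contradiction.

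For small $\delta_0$, therefore, (S4) applies and $\|h\|_*$ is small. Equality of the volumes gives $|\int\operatorname{tr}_gh\,d\mathrm{vol}_g|\le C\|h\|_\infty^2$. Lemma S2, (S4) and (S11) yield

$$\|h\|_*\le C\delta+C\|h\|_{C^4}^2.$$

Since $(k+5)/(\beta+1)\le1/4$ and $\|h\|_\beta\le2B$, Sobolev embedding and interpolation give

$$\|h\|_{C^4}\le C\|h\|_{k+4}\le C\|h\|_{-1}^{3/4}.$$

The quadratic term is thus at most $C\|h\|_*^{3/2}$ and can be absorbed. ∎

## S.3. Proof of Theorem 5(a)

Write $\alpha=\alpha_n$ and $\kappa=k/(2\beta+2)$, and let

$$H_\delta=\{h:g+h\in\mathcal G,\ \mathcal D(d_{g+h})\le\delta^2\}.$$

Steps 1–4 show that, for $\alpha^{3/2}\le\delta\le\delta_0$,

$$\mathbb E\sup_{h\in H_\delta}\big|\mathcal D_n(d_{g+h})-\mathcal D_n(d_g)-\mathcal D(d_{g+h})\big|\le C\big(n^{-1/2}\delta^{1-\kappa}+\alpha^2\delta^{3/4}\big).\tag{S12}$$

As $\mathcal D(d_g)=0$, the expression inside the absolute value equals

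$$\mathbb P_n[\hat Wu_h(Y_1,Y_2)]-\mathbb E[Wu_h(X(T_1),X(T_2))].$$

Write $u_h(Y_1,Y_2)=Ih+r_h$, where $I$ is taken along the segment from $X(T_1)$ to $X(T_2)$. Put $e=\sum_jd_g(Y_j,X(T_j))$.

*Step 1: The linear term.* Give $H^\beta$ the Hilbert norm $N_\delta(h)=(\delta^{-2}\|h\|_*^2+\|h\|_\beta^2)^{1/2}$. By Lemma S3, $N_\delta\le C$ on $H_\delta$. Since $I(D_g\omega)=\omega(\dot\gamma(1))-\omega(\dot\gamma(0))$,

$$|Ih|\le C(\|f\|_\infty+\|\omega_1\|_\infty+\|\omega_2\|_\infty).$$

We use the interpolation inequality $\|\varphi\|_\infty\le C\|\varphi\|_s^{1-\vartheta}\|\varphi\|_{s'}^\vartheta$, valid for $s<k/2<s'$ and $k/2=(1-\vartheta)s+\vartheta s'$. For $\omega_1$ take $(s,s')=(0,\beta+1)$, which gives $\vartheta=\kappa$. For $f$ and $\omega_2$ take $(s,s')=(1/2,\beta-1)$, which gives $\vartheta=(k-1)/(2\beta-3)\le\kappa$. By (S5) and (S6),

$$|Ih|\le C\delta^{1-\kappa}N_\delta(h).$$

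Thus $h\mapsto W\,Ih$ is a random element of a Hilbert space with norm at most $C\delta^{1-\kappa}$. The variance identity for Hilbert-valued averages gives

$$\mathbb E\sup_{H_\delta}|(\mathbb P_n-P)(W\,Ih)|\le Cn^{-1/2}\delta^{1-\kappa}.$$

*Step 2: The remainder.* Use (S4) when $e\le L'-L$, and the global bound $|u_h|\le C\|h\|_\infty$ otherwise. This gives the envelope

$$|r_h|\le\bar r=C(\delta^{3/4}e+\delta^{3/2}),\qquad\|\bar r\|_{L^2(P)}\le C\delta^{17/12},$$

because $\alpha\le\delta^{2/3}$. Also $|r_h-r_{h'}|\le C\|h-h'\|_\infty$.

Balls in $H^\beta$ have sup-norm $\epsilon$-entropy at most $C\epsilon^{-k/\beta}$ (Birman and Solomyak, 1967). The bracketing maximal inequality (van der Vaart and Wellner, 1996, Theorem 2.14.2) therefore yields

$$\mathbb E\sup_{H_\delta}|(\mathbb P_n-P)(Wr_h)|\le Cn^{-1/2}\int_0^{C\delta^{17/12}}\epsilon^{-k/(2\beta)}\,d\epsilon\le Cn^{-1/2}\delta.$$

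*Step 3: The estimated weights.* We have $\mathbb E\|\hat W-W\|_\infty^2\le C/n$ and $|u_h(Y_1,Y_2)|\le C\delta^{1-\kappa}+\bar r$. By the Cauchy–Schwarz inequality, replacing $W$ by $\hat W$ contributes at most $Cn^{-1/2}\delta^{1-\kappa}$.

*Step 4: The bias.* For $x\in\mathcal M$, choose measurably a shortest vector $\xi$ with $\exp_x\xi=\mathcal P(x)$. By the first variation inequality, $t\mapsto d_g^2(\exp_x(tv),\mathcal P(x))$ has upper right derivative at most $-2g(v,\xi)$ at zero. The difference quotients are bounded. So (4) and Fatou's lemma give $g(v,\mathbb E\xi)\le0$ for all $v$, and hence $\mathbb E\xi=0$.

Let $\xi_1,\xi_2$ be these vectors at $X(T_1),X(T_2)$. Then

$$|u_h(Y_1,Y_2)-u_h(X(T_1),X(T_2))-du_h(\xi_1,\xi_2)|\le C\delta^{3/4}e^2.$$

For $e\le L'-L$ this follows from Taylor's formula and (S4). For larger $e$ it holds because each term is at most $C\delta^{3/4}$. The linear term has mean zero given $(X,T_1,T_2)$. The bias is thus at most $C\alpha^2\delta^{3/4}$, and (S12) follows.

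*Step 5: The rate.* The same entropy bound gives

$$\mathbb E\sup_{g'\in\mathcal G}|\mathcal D_n(d_{g'})-\mathcal D(d_{g'})|\le C(n^{-1/2}+\alpha).$$

So $\mathcal D(d_{\hat g})\le\delta_0^2/4$ with probability tending to one, uniformly over the models.

Let $\varepsilon_n\le\delta\le\delta_0$. On the event $\delta/2<\mathcal D(d_{\hat g})^{1/2}\le\delta$, the supremum in (S12) is at least $\delta^2/4$, because $\hat g$ minimizes $\mathcal D_n$. By Markov's inequality this event has probability at most

$$C\big(n^{-1/2}\delta^{-1-\kappa}+\alpha^2\delta^{-5/4}\big)\le C\varepsilon_n/\delta.$$

Here we used $n^{-1/2}\le\varepsilon_n^{1+\kappa}$ and $\alpha^2\le\varepsilon_n^{5/4}$. Summing over dyadic $\delta$ gives $\mathcal D(d_{\hat g})=O_P(\varepsilon_n^2)$. By Lemma S3, $h=\hat g-g$ satisfies $\|h\|_*=O_P(\varepsilon_n)$.

*Step 6: The two losses.* Interpolation gives $\|h\|_0\le C\|h\|_{-1}^{\beta/(\beta+1)}$, which proves the claim for $\hat g$.

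For arbitrary $x,y$, let $\gamma$ and $\hat\gamma$ be minimizing geodesics between them for $g$ and $\hat g$. Comparing energies gives

$$\int_0^1h(\dot{\hat\gamma},\dot{\hat\gamma})\,dt\le u_h(x,y)\le\int_0^1h(\dot\gamma,\dot\gamma)\,dt.$$

Recall that $h=f+D_g\omega$, and note that $D_g-D_{\hat g}$ is a bounded operator of order zero. With $\varphi=|f|+|\omega|$, we obtain

$$|u_h(x,y)|\le C\Big(\varphi(x)+\varphi(y)+\int_0^1\{\varphi(\gamma(t))+\varphi(\hat\gamma(t))\}\,dt\Big).$$

By volume comparison, $(x,y)\mapsto\gamma(t)$ pushes product volume forward to a measure with density at most $C$, uniformly in $t$. This is the estimate behind the segment inequality of Cheeger and Colding (1996). It holds for $\hat\gamma$ as well. Hence

$$\|u_h\|_{L^2(\mathcal M\times\mathcal M)}\le C\|\varphi\|_0\le C\|h\|_*=O_P(\varepsilon_n).\qquad∎$$

## S.4. Proof of Theorem 5(b)

*The alternatives.* Choose a small coordinate ball $U$ in which the volume of $g_*$ is Lebesgue measure. Fix a nonzero smooth divergence-free vector field $\psi$ with compact support in the open unit ball of $\mathbb R^k$. Put $b=n^{-1/(2\beta+2+k)}$, and place $m\asymp b^{-k}$ disjoint balls $B_j$ of radius $b$ in $U$, with centers $x_j$.

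For $z\in\{0,1\}^m$ and small $\eta>0$, let $\phi_z$ be the time-one flow of

$$\eta\,b^{\beta+1}\sum_jz_j\,\psi((x-x_j)/b).$$

It preserves volume, and $\|\phi_z-\mathrm{id}\|_{C^{\beta+1}}\le C\eta$. By (R3), $g_z=\phi_z^*g_*$ belongs to $\mathcal G$ for small $\eta$.

Let $X^*$ be a $g_*$-geodesic whose initial velocity has Liouville density $p(|v|^2)^2$. Here $p$ is smooth, positive on $[0,\ell^2]$ and supported in $[0,L^2)$. Then $X=\phi_z^{-1}(X^*)$ is a $g_z$-geodesic. It satisfies (R2) whenever $c_0\le\min_{[0,\ell^2]}p^2$. Take $\mathcal P$ to be the identity.

*Closeness of the laws.* For $s\ne t$, the pair $(X^*(s),X^*(t))$ has a density $q_{st}^2$ with respect to product volume. The function $q_{st}$ is smooth, because $L<\iota$. Under $z$ the density of $(X(s),X(t))$ is $q_{st}^2(\phi_z(x),\phi_z(y))$. For $s=t$, the law is uniform on the diagonal for every $z$.

There are only finitely many pairs $(s,t)$. If $z$ and $z'$ differ in one coordinate, the squared Hellinger distance for one subject is therefore at most

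$$C\int_U|\phi_z-\phi_{z'}|^2\le C\eta^2b^{2\beta+2+k}=C\eta^2/n.$$

For small $\eta$, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) shows that every estimator of $z$ has worst-case expected Hamming error at least $cm$. The error never exceeds $m$. So for some $z$ it is at least $cm/2$ with probability at least $c/2$.

*Separation.* Let $H$ be the Hamming distance between $z$ and $z'$. On a ball $B_j$ with $z_j\ne z_j'$, write $G=g_*(x_j)$ and evaluate $\psi$ and its Jacobian $\partial\psi$ at $(x-x_j)/b$. Then

$$\phi_z-\phi_{z'}=\pm\eta b^{\beta+1}\{\psi+O(b)\},\qquad g_z-g_{z'}=\pm\eta b^\beta\{G\,\partial\psi+\partial\psi^{\!\top}G+O(b)\}.$$

A constant metric has no nonzero compactly supported Killing field. The leading term of $g_z-g_{z'}$ is thus nonzero, uniformly in $j$, and

$$\|g_z-g_{z'}\|_0^2\ge c\,b^{2\beta+k}H.$$

For the distance function, choose an open set $U'$ that is near $U$ and at positive distance from it. The map $x\mapsto d_{g_*}^2(x,\cdot)\in L^2(U')$ has differential $v\mapsto-2g_*(v,\log_x(\cdot))$, which is injective. The map is therefore bi-Lipschitz on $U$, provided $U$ was chosen small enough. Each $\phi_z$ is the identity on $U'$, so

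$$\|d_{g_z}^2-d_{g_{z'}}^2\|_{L^2}^2\ge c\int_U|\phi_z-\phi_{z'}|^2\ge c\,b^{2\beta+2+k}H.$$

Given an estimator of either target, estimate $z$ by the nearest alternative. By the triangle inequality, a Hamming error of at least $cm/2$ forces a loss of at least $cb^{\beta}$ for $g$, and at least $cb^{\beta+1}$ for $d_g^2$. These are the stated rates. ∎
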